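# Distributed Online Convex Optimization with a Sampled Aggregative Variable: The Regret Exponents Are 7/12 and 5/8

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li, Yi and Xie bounded the dynamic regret of distributed online convex optimization with an aggregative variable, and found that noisy gradients leave the bound unchanged. Their agents sample the Jacobians of the aggregation maps but evaluate the maps exactly. This paper shows that exact evaluation cannot be given up, and determines the price of losing it. In each of $T$ rounds, every agent receives one noisy value and Jacobian of its map at the point it plays, and makes one gradient query to its current loss. The losses are smooth, only the composed global loss is assumed convex, and its minimizers have path length at most $V$. For a fixed network size, connectivity period and noise level, the dimension-free minimax dynamic regret is then $T^{7/12}(1+V)^{5/12}$ against oblivious adversaries and $T^{5/8}(1+V)^{3/8}$ against adaptive ones, up to a factor $O(\log^4 T)$. The lower bounds use decisions of dimension polynomial in $T$, and hold with exact loss gradients and unlimited communication. The upper bounds are attained by a distributed algorithm that knows $T$, $V$ and the problem constants, shares random bits, and relays messages.

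## I. Introduction

In online aggregative optimization, $N$ agents minimize a sum of changing local losses. Each loss depends on the agent's own decision $x_i$ and on the aggregate $\nu(x)=\frac1N\sum_i\psi_i(x_i)$. Li, Yi and Xie [1] introduced this problem and solved it by gradient tracking. With a tuned stepsize, their dynamic regret bound is

$$O\Big(\sqrt{T(1+V)}+V_T^g+\sqrt{V\,V^g_{T,1}}\Big),\tag{1}$$

where $V$ is the path length of the minimizers and $V_T^g$, $V_{T,1}^g$ measure gradient variation. They state the same bound in expectation when the loss gradients and the Jacobians $\nabla\psi_i$ are sampled [1, Theorems 2 and 3, Remark 5].

One quantity remains exact in their stochastic algorithm: the value $\psi_i(x_i)$. Yet an agent that can only measure the Jacobian of its map with noise will usually measure the value with noise too. Since $\psi_i$ does not change over time, one might expect this last noise to average out at no cost in the rate.

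It does not. Old measurements were taken at old decisions. To carry them over to the current decision, an agent must measure the Jacobian in between, and playing those intermediate points causes regret. This trade-off raises the exponent of $T$, by an amount that depends on whether the adversary can react to the agents.

### A. Related Works

Path-length bounds for online convex optimization go back to Zinkevich [2]. With noisy gradients and no aggregate, the order $\sqrt{TV}$ is optimal against the per-round minimizers [3]. Carnevale, Camisa and Notarstefano [4] extended [1] to time-varying aggregation rules, which the agents still evaluate exactly.

Sampled aggregation maps have been studied for a fixed objective, by Zhao and Liu [5] and by Chen and Wang [6]. The latter method re-evaluates stored samples at each new iterate. The centralized counterpart is stochastic compositional optimization [7]. There, Zhang and Lan [8] obtain the usual $O(\epsilon^{-2})$ sample complexity when each layer is convex and a monotonicity condition holds. Like [1] and [7], we assume convexity only of the composition. Aggarwal [9] proves online lower bounds caused by noisy values of constraints. We know of no earlier lower bound above the order $\sqrt{T(1+V)}$ for the problem studied here.

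Our proofs borrow several devices. Hidden coordinates, with the noise placed at the frontier of what has been discovered, appear in [10]. A function that reveals its minimizer only near the graph of an unknown map is used for bandit feedback in [11]. The algorithm uses multilevel Monte Carlo [12], [13], integration of sampled derivatives along a segment [14], dyadic partial sums [15], and averaging with past iterates [16].

### B. Contributions

Under the feedback model and assumptions of Section II, we prove two results.

1. Every algorithm has worst-case expected regret $\Omega(T^{7/12}(1+V)^{5/12})$ against oblivious adversaries and $\Omega(T^{5/8}(1+V)^{3/8})$ against adaptive ones. The hard instances are high-dimensional, and on them the expression (1) is $O(\sqrt{T(1+V)})$. Hence no algorithm extends (1) to sampled values, even for $V=0$.
2. A distributed algorithm, tuned with $T$ and $V$ and using shared randomness, attains both rates up to a factor $O(\log^4T)$ in every dimension. Its bound contains no gradient variation.

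*Notations:* We write $[k]=\{1,\dots,k\}$. The norm is Euclidean for vectors and Frobenius for matrices, and $\nabla\psi_i$ is the $n_i\times d$ transposed Jacobian. The partial gradients of a local loss are $\nabla_1$ and $\nabla_2$. The letters $c,C$ denote positive constants that depend only on the parameters $N,Q,B,G,\sigma$ below.

## II. Preliminaries

The projection $P_X$ onto a closed convex set is nonexpansive. We also use the following identity, valid for any sequence of vectors:

$$y_k=2^{-L}\sum_{s=k-2^L+1}^{k}y_s+\sum_{l=0}^{L-1}2^{-l-1}\sum_{s=k-2^l+1}^{k}(y_s-y_{s-2^l}).\tag{2}$$

Indeed, the $l$-th term of the second sum is the mean of the last $2^l$ elements minus the mean of the last $2^{l+1}$ elements, so the sum telescopes.

### A. Problem Formulation

Agent $i$ has a known decision set $X_i\subset\mathbb R^{n_i}$ and an unknown map $\psi_i:X_i\to\mathbb R^d$. On $X=\prod_iX_i$, the global loss of round $t$ is

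$$f_t(x)=\sum_{i=1}^Nf_{i,t}(x_i,\nu(x)),\qquad \nu(x)=\frac1N\sum_{i=1}^N\psi_i(x_i).\tag{3}$$

Round $t$ has four steps.

1. The adversary fixes the losses $f_{i,t}$, their gradient samplers, and a minimizer $x_t^*$ of $f_t$ on $X$.
2. Agent $i$ plays $x_{i,t}\in X_i$ and receives a sample $(\tilde\psi_{i,t},\tilde\nabla\psi_{i,t})$ of $(\psi_i,\nabla\psi_i)$ at $x_{i,t}$.
3. Agent $i$ chooses $\nu_{i,t}\in\mathbb R^d$ and receives a sample $(\tilde\nabla_1f_{i,t},\tilde\nabla_2f_{i,t})$ of the gradient of $f_{i,t}$ at $(x_{i,t},\nu_{i,t})$.
4. The agents send messages to their neighbors.

These are the queries made by Algorithm 2 of [1], except that the value of $\psi_i$ is now sampled. An *oblivious* adversary makes all its choices in advance. An *adaptive* adversary may use $x_1,\dots,x_{t-1}$ in round $t$. The dynamic regret is

$$\mathcal R_T=\sum_{t=1}^T\big(f_t(x_t)-f_t(x_t^*)\big).\tag{4}$$

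The adversary must always respect the budget $\sum_{t<T}\|x_{t+1}^*-x_t^*\|\le V$, where $0\le V\le T-1$. Throughout, we put

$$\Pi=1+V,\qquad H=T/\Pi\ge1 .$$

As in [1], let $V_T^g=\sum_{t<T}\gamma_t$ and $V^g_{T,1}=\sum_{t<T}\gamma_t^2$, where $\gamma_t=\sum_i\sup_{x_i,y}\|\nabla_2f_{i,t+1}(x_i,y)-\nabla_2f_{i,t}(x_i,y)\|$.

**Assumption 1.** There are constants $B,G>0$ such that, for all $i$ and $t$:

1. $X_i$ is nonempty, convex and compact, and lies in the ball of radius $B$;
2. $f_t$ is convex on $X$;
3. the gradient of $f_{i,t}$ is bounded by $G$ and is $G$-Lipschitz on $X_i\times\mathbb R^d$;
4. $\psi_i$ and $\nabla\psi_i$ are bounded by $G$, and $\nabla\psi_i$ is $G$-Lipschitz.

Apart from naming a bound on $\psi_i$, this is Assumption 1 of [1], stated agent by agent and with its constants merged.

**Assumption 2.** Each sample in steps 2 and 3 is a function of the query and of its own fresh, independent random seed. It is unbiased and has variance at most $\sigma^2$, where $\sigma>0$. The sampler of $\psi_i$ does not depend on $t$.

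### B. Graph Theory

Messages in round $t$ travel along the edges of a directed graph $\mathcal G_t$ on $[N]$.

**Assumption 3.** The union of any $Q$ consecutive graphs $\mathcal G_t$ is strongly connected.

If an item is relayed by everyone who holds it, it reaches a new agent within every $Q$ rounds until all agents have it. So it reaches all agents within $\tau:=NQ$ rounds.

## III. Main Results

### A. Lower Bounds

**Theorem 1.** Fix $N,B,G,\sigma$. For every $T$, every $V\in[0,T-1]$ and each type of adversary, there are sets $X_i$ of dimension polynomial in $T$, and $d=O(\log 2T)$, with the following property. For every algorithm, even a randomized one with unlimited instantaneous communication, some instance satisfying Assumptions 1 and 2 and the budget $V$ gives

$$\mathbb E\,\mathcal R_T\ge c\,T^{7/12}(1+V)^{5/12}\quad\text{(oblivious adversary)},\tag{5}$$

$$\mathbb E\,\mathcal R_T\ge c\,T^{5/8}(1+V)^{3/8}\quad\text{(adaptive adversary)}.\tag{6}$$

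In these instances the loss gradients are exact, every $f_t$ has a unique minimizer, and $V_T^g+V_{T,1}^g\le C(1+V)$.

*Proof.* The instances are built in Section IV and analyzed in Appendix A. ∎

**Remark 1.** For $V=0$, all the losses have the same minimizer and the gradient variation is bounded. The expression (1) is then $O(\sqrt T)$, whereas the regret is at least of order $T^{7/12}$. This does not contradict [1], where the values of $\psi_i$ are exact.

### B. A Matching Algorithm

The algorithm has two free parameters: a window length $D=2^J\le H$ and a probability $q$. Put

$$\Lambda=J+1,\qquad p=\frac{D}{2H},\qquad q\in[p,1],\qquad \eta=\frac{c_1\sqrt D}{\Lambda^3H},$$

where $c_1$ is a small constant fixed in Appendix B.

Time is divided into *frames* $I_1,\dots,I_M$ of $\tau$ rounds each. Here $M$ is the least multiple of $D$ with $M\tau\ge T$, so $M\le2T$. For $t>T$, set $f_{i,t}=0$ and $x_t^*=x_T^*$. For each level $L\in\{0,\dots,J\}$, partition $[M]$ into consecutive *blocks* of $2^L$ frames.

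The agents share the following independent random variables, which are not disclosed to the adversary.

- Each round $t$ has a coin $\pi_t\sim\mathrm{Bernoulli}(p)$, a uniform level $\ell_t\in\{0,\dots,J\}$, and a uniform $\lambda_t\in[0,1]$.
- Each block $\mathcal B$ has a coin $\chi_{\mathcal B}\sim\mathrm{Bernoulli}(q)$.

Frame $k$ is *active* if $q=1$, or if for some $L$ a level-$L$ block with $\chi_{\mathcal B}=1$ meets $\{k+2,\dots,k+1+2^L\}$.

Frame $k$ has a base point $\hat x_k\in X$ and estimates $\hat\nu_k^0,\dots,\hat\nu_k^J$ of $\nu(\hat x_k)$. Its samples define

$$\hat\psi_k=\frac1{\tau(1-p)}\sum_{t\in I_k}(1-\pi_t)\,\frac1N\sum_i\tilde\psi_{i,t},\tag{7}$$

$$\hat\Delta_{k,l}=\frac{\Lambda}{\tau p}\sum_{t\in I_k}\pi_t\mathbf 1\{\ell_t=l\}\,\frac1N\sum_i\tilde\nabla\psi_{i,t}^{\top}(\hat x_{i,k}-\hat x_{i,k-2^l}),\tag{8}$$

except that $\hat\Delta_{k,l}=0$ in an inactive frame. Following (2), with $L'=\min\{L,\lfloor\log_2k\rfloor\}$, set

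$$\hat\nu^L_{k+2}=2^{-L'}\sum_{s=k-2^{L'}+1}^k\hat\psi_s+\sum_{l=0}^{L'-1}2^{-l-1}\sum_{s=k-2^l+1}^k\hat\Delta_{s,l}.\tag{9}$$

The gradient estimates are $g_k^{-1}=0$ and, for $0\le L\le J$, the vectors $g_k^L$ with components

$$g^L_{i,k}=\frac{\Lambda}{\tau(1-p)}\sum_{t\in I_k}(1-\pi_t)\mathbf 1\{\ell_t=L\}\Big(\tilde\nabla_1f_{i,t}+\tilde\nabla\psi_{i,t}\,\frac1N\sum_j\tilde\nabla_2f_{j,t}\Big).\tag{10}$$

Finally, for a block $\mathcal B$ of level $L$, let

$$S_{\mathcal B}=\sum_{k\in\mathcal B}(g_k^L-g_k^{L-1}),\qquad h_{k+1}=\frac1q\sum_{\mathcal B:\,\max\mathcal B=k}\chi_{\mathcal B}S_{\mathcal B}.\tag{11}$$

**Algorithm 1 (Multilevel Probing).**

*Initialization:* Choose $\hat x_1\in X$. Set $\hat x_k=\hat x_1$ for $k\le0$, $h_1=0$, and $\hat\nu_1^L=\hat\nu_2^L=0$.

*Iterations:* In frame $k$, each agent $i$ does the following.

1. In a round with $\pi_t=0$, it plays $\hat x_{i,k}$ and queries its loss at $\nu_{i,t}=\hat\nu_k^{\ell_t}$.
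2. In a round with $\pi_t=1$, it plays the *probe* $(1-\lambda_t)\hat x_{i,k}+\lambda_t\hat x_{i,k-2^{\ell_t}}$ if the frame is active, and plays $\hat x_{i,k}$ otherwise. It ignores the loss gradient.
3. It sends and relays the $d$-dimensional vectors from frame $k-1$ that are averaged over the agents in (7), (8) and (10).
4. At the end of the frame, it computes all $\hat\nu_{k+1}^L$ and its own component of

$$\hat x_{k+1}=P_X\Big[\hat x_k+\sum_{l=0}^J2^{-l-2}(\hat x_{k-2^l}-\hat x_k)-\eta h_k\Big].\tag{12}$$

Step 4 uses samples only from frames up to $k-1$, so all the averages it needs have arrived. A message holds at most $2N\tau$ vectors in $\mathbb R^d$.

**Theorem 2.** Let Assumptions 1–3 hold, and suppose that the adversary is oblivious or that $q=1$. Then, in every dimension, Algorithm 1 satisfies

$$\mathbb E\,\mathcal R_T\le C\Lambda^4\,T\big(D^{-1/2}+q\,p^{3/2}\big).\tag{13}$$

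*Proof.* See Appendix B. ∎

**Corollary 1.** Under Assumptions 1–3, with $N,Q,B,G,\sigma$ fixed, consider the minimax expected regret for the worst choice of dimensions and decision sets. It lies between $c$ and $C\log^4(2T)$ times

- $T^{7/12}(1+V)^{5/12}$ for oblivious adversaries;
- $T^{5/8}(1+V)^{3/8}$ for adaptive adversaries.

*Proof.* In the oblivious case, take $q=p$ and let $D$ be the largest power of two not exceeding $H^{5/6}$. Both terms in the bracket of (13) are then $O(H^{-5/12})$. In the adaptive case, take $q=1$ and let $D$ be the largest power of two not exceeding $H^{3/4}$. Both terms are then $O(H^{-3/8})$. Theorem 1 gives the lower bounds. ∎

**Remark 2.** The pull toward past base points in (12) is what makes probes cheap. It limits the typical distance between base points $2^l$ frames apart to about $\sqrt{2^l/H}$, up to logarithms. The proof of this fact uses that regret against the per-round minimizers is nonnegative.

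## IV. A Hard Example

We describe the instances for one agent, with $\psi=\psi_1$. Appendix A rescales them and adds the other agents.

**Parameters.** Let $m=\lfloor V/2\rfloor+1$, so that $\Pi/3\le m\le\Pi$. Set

$$K=\lfloor H^{1/6}\rfloor,\ D=K^5\ \text{ (oblivious)},\qquad K=\lfloor H^{1/4}\rfloor,\ D=K^3\ \text{ (adaptive)}.$$

The first $mKD\le T$ rounds form $m$ *epochs*, each consisting of $K$ *phases* of $D$ rounds. The phases are numbered $\phi\in[mK]$. Any remaining rounds repeat the last loss.

Fix a smooth nondecreasing function $b$ that equals $0$ on $(-\infty,3/4]$ and $1$ on $[1,\infty)$. Define

$$\kappa=\max b',\qquad A=2\kappa^2+4\max|b''|,\qquad c_0=\tfrac14(2+\kappa^2)^{-1/2},$$

$$\beta(s)=b(s+\tfrac14),\qquad \zeta(s)=s\,(1-b(s^2)),$$

$$r=K^{-1/2},\qquad \epsilon=c_0D^{-1/2}\le r^3,\qquad d=\lceil\log_2 16T\rceil,\qquad n_0=\lceil64\,TKD/c_0^2\rceil .$$

**Decisions.** A decision is a pair $x=(z,w)$. The vector $w$ lies in the unit ball of $\mathbb R^{n_0}$. The vector $z\in\mathbb R^{[mK]\times[n_0]}$ is nonnegative and satisfies

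$$\sum_{\phi\equiv k\ (\mathrm{mod}\ K)}\ \sum_{j}z_{\phi,j}\le r\qquad\text{for every }k\in[K].$$

Hence $\|z\|\le1$, and at most $K$ coordinates of $z$ exceed $r/2$.

**Hidden data.** Draw the following independently:

- for each phase $\phi$, a uniform index $j_\phi\in[n_0]$ and a *key* $\theta_\phi\sim\mathcal N(0,I_d/(dD))$;
- for each epoch $a$, a uniformly random standard basis vector $w^a\in\mathbb R^{n_0}$.

Put $s_\phi=z_{\phi,j_\phi}/r\in[0,1]$. Let $z^a$ have entry $r$ at $(\phi,j_\phi)$ for each phase $\phi$ of epoch $a$, and zeros elsewhere. Then $(z^a,w^a)$ is feasible and $\|z^a\|=1$.

**Aggregation map.** Let

$$\psi(x)=\sum_{\phi}\beta(s_\phi)\,\theta_\phi .\tag{14}$$

The sampler adds an $\mathcal N(0,I_d/d)$ vector to the value. It adds an independent copy to row $(\phi,j_\phi)$ of $\nabla\psi$, where $\phi$ is the largest index with $s_\phi>1/2$. If there is no such index, the Jacobian is exact. Assumption 2 holds with $\sigma^2=2$.

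**Losses.** Consider a round $t$ in phase $\phi$ of epoch $a$. Write $s=s_\phi$ and $v=\langle w^a,w\rangle$. For an amplitude $\delta=\delta_t\in(0,\epsilon]$, define

$$f_t(x)=r(1-s)+\delta\Big[A^2(1-s)^2+A\|w-b(s)w^a\|^2+\|z-b(v)z^a\|^2\Big],\tag{15}$$

$$f_{1,t}(x,y)=f_t(x)+2A\delta^2\,b(s)\,\zeta(v/\delta)\;b\big(\|y-\psi(x)\|^2/\delta^2\big).\tag{16}$$

The added term vanishes at $y=\psi(x)$, so (15) is indeed the global loss. Gradients of (16) are returned exactly.

Call a round *off target* if the decision played has $s\le3/4$, and *on target* otherwise. The oblivious adversary always uses $\delta_t=\epsilon$. The adaptive adversary uses $\delta_t=\epsilon$ if fewer than $D/K$ earlier rounds of the current phase were off target, and $\delta_t=\epsilon r$ otherwise.

**Remark 3.** The added term in (16) hides $w^a$ unless the learner plays on target and also guesses the current key to within $\delta$. The $D$ value samples of a phase are not enough for this. About $D/K$ Jacobian samples would be enough, but informative ones come only from off-target rounds, each costing order $r$. A learner can defeat the oblivious adversary by paying this price once per epoch. The adaptive adversary sees the payment and shrinks $\delta$, so the payment reveals nothing about $w^a$.

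## V. Conclusion

The stochastic guarantee of [1] relies on exact values of the aggregation maps. When these are sampled at the played points, the dimension-free regret exponent becomes $7/12$ against oblivious adversaries and $5/8$ against adaptive ones.

We have not determined the logarithmic factors, or the dependence on the network and the noise level. The lower bounds also use growing dimension, a particular decision set, and local losses that need not be jointly convex in their two arguments. The rates in more restricted classes may be smaller.

## Appendix

Auxiliary symbols are local to each part.

### A. Proof of Theorem 1

Let $\mathcal V$ be the event that $\|\theta_\phi\|\le3/\sqrt D$ for all $\phi$. The Chernoff bound for a chi-squared variable gives

$$\mathbb P(\mathcal V^c)\le mK\,(9\mathrm e^{-8})^{d/2}\le T2^{-d}\le 1/16 .$$

**Lemma 1.** On $\mathcal V$, the example satisfies Assumption 1 with absolute constants, and $V_T^g+V_{T,1}^g\le Cm$. In epoch $a$, the unique minimizer of $f_t$ is $(z^a,w^a)$, with value zero, and

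$$f_t(x)\ge r(1-s)+\tfrac12\delta_t(1-v)^2.\tag{17}$$

The minimizers have path length at most $V$.

*Proof.* *The map.* At most $K$ terms of (14) are nonzero, so $\|\psi\|\le3K/\sqrt D\le3$. Row $(\phi,j_\phi)$ of $\nabla\psi$ is $\beta'(s_\phi)\theta_\phi^\top/r$, and all other rows vanish. At most $K$ rows are nonzero, and each row depends only on its own coordinate. Hence both the norm and the Lipschitz constant of $\nabla\psi$ are at most $CK/\sqrt D\le C$.

*Convexity.* Move along a line in $X$ with velocity $(\dot z,\dot w)$. The second derivative of $\|w-b(s)w^a\|^2$ is

$$2\|\dot w-b'(s)\dot s\,w^a\|^2-2b''(s)\dot s^2\langle w-b(s)w^a,w^a\rangle\ \ge\ \|\dot w\|^2-A\dot s^2 .$$

In the same way, the second derivative of $\|z-b(v)z^a\|^2$ is at least $\|\dot z\|^2-A\dot v^2$, and $|\dot v|\le\|\dot w\|$. The second derivative of the bracket in (15) is therefore at least

$$2A^2\dot s^2+A(\|\dot w\|^2-A\dot s^2)+\|\dot z\|^2-A\|\dot w\|^2\ge0 .$$

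*Smoothness.* Since $\|\nabla s\|=1/r$ and $\delta\le r^2$, the gradient and the Hessian of (15) are bounded in operator norm by absolute constants. The added term in (16) has the form

$$\delta^2\,\Phi\big(s,\ v/\delta,\ (y-\psi(x))/\delta\big),$$

where the first two derivatives of $\Phi$ are bounded by absolute constants in operator norm. The first two derivatives of the inner map are at most $C/\delta$. So the added term has gradient at most $C\delta$ and Hessian at most $C$.

In particular, $\|\nabla_2f_{1,t}\|\le C\epsilon$. The loss changes at most $2mK$ times, so $V_T^g+V_{T,1}^g\le CmK\epsilon\le Cm$.

*Minimizers.* All terms of (15) are nonnegative, and they vanish together exactly at $(z^a,w^a)$. Consecutive minimizers of different epochs are at distance at most $2$, and $2(m-1)\le V$.

Finally, $1-b(s)\le\kappa(1-s)\le A(1-s)$ and $|b(s)-v|\le\|w-b(s)w^a\|$. So $(1-v)^2$ is at most twice the bracket in (15), which proves (17). ∎

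**Lemma 2.** Suppose that $|v|\le\delta/2$, and that either $s\le3/4$ or $\|y-\psi(x)\|>\delta$. Then at $(x,y)$, the function $f_{1,t}$ has the same gradient as

$$\hat f_t(x,y)=r(1-s)+\delta\big[A^2(1-s)^2+A\|w\|^2+Ab(s)^2+\|z\|^2\big].\tag{18}$$

*Proof.* Near the given point, $b(v)=0$ and $\zeta(v/\delta)=v/\delta$. Hence, locally,

$$f_{1,t}-\hat f_t=-2A\delta\,v\,b(s)\big[1-b(\|y-\psi(x)\|^2/\delta^2)\big].$$

If $s\le3/4$, then $b(s)=b'(s)=0$. If $\|y-\psi(x)\|>\delta$, the bracket vanishes in a neighborhood. ∎

The only hidden datum in (18) is the current index $j_\phi$.

**Lemma 3.** Fix an algorithm and an epoch $a$. With probability at least $3/4$, the event $\mathcal V$ holds and the regret in epoch $a$ is at least $c_0K^{7/2}/8$ in the oblivious case, or $c_0K^{5/2}/8$ in the adaptive case.

*Proof.* *A simulated run.* Let $\phi(t)$ be the current phase if round $t$ is in epoch $a$, and let $\phi(t)=(a-1)K$ in earlier rounds. Let $\psi^t$ be the sum (14) restricted to $\phi\le\phi(t)$. Run the algorithm with the same random seeds and the same rule for $\delta_t$, but answer its queries as follows.

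- Values and Jacobians are sampled from $\psi^t$. The noisy row is also chosen among $\phi\le\phi(t)$.
- Before epoch $a$, loss gradients are computed from (16) with $\psi^t$ in place of $\psi$.
- In epoch $a$, loss gradients are computed from (18).

Stop at the end of epoch $a$. In the oblivious case, also stop as soon as some phase of epoch $a$ has had $D/K$ off-target rounds.

Say that round $t$ of the simulation *fails* if one of the following occurs:

- (i) $s_\phi>1/2$ at $x_t$ for some $\phi>\phi(t)$;
- (ii) $t$ is in epoch $a$ and $|\langle w^a,w_t\rangle|>\delta_t/2$;
- (iii) $t$ is an on-target round of epoch $a$ and $\|\nu_{1,t}-\psi^t(x_t)\|\le\delta_t$.

If (i) does not occur, then $\psi$ and $\psi^t$ have the same value, Jacobian and noisy row at $x_t$. By Lemma 2 and induction, if no round fails, the real and simulated runs agree until the simulation stops.

*Probability of (i).* Up to round $t$, the simulation is independent of the indices $j_\phi$ with $\phi>\phi(t)$. At most $K$ coordinates of $z_t$ exceed $r/2$. So (i) has probability at most $K/n_0\le1/(16T)$.

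*Probability of (ii).* The simulation is independent of $w^a$. At most $4/\delta_t^2\le4KD/c_0^2$ coordinates of $w_t$ exceed $\delta_t/2$ in absolute value. So (ii) has probability at most $1/(16T)$.

*Probability of (iii).* Let $\phi=\phi(t)$. Condition on the algorithm's seed, on all hidden data except $\theta_\phi$, and on all answers received before $\nu_{1,t}$ is chosen. This fixes $x_t$, $\nu_{1,t}$ and $\delta_t$.

The key $\theta_\phi$ has influenced only the samples of phase $\phi$. After known terms are subtracted, a round of this phase reveals $\beta(s)\theta_\phi$ plus noise. If $s>1/2$, it also reveals $\beta'(s)\theta_\phi/r$ plus noise. These noises are independent $\mathcal N(0,I_d/d)$ vectors, and each query is a function of the earlier answers. By Bayes' rule, $\theta_\phi$ is conditionally Gaussian with covariance $I_d/(d\,\mathcal I)$, where

$$\mathcal I=D+\sum\big(\beta(s)^2+K\beta'(s)^2\big)\le2D+\kappa^2Kn .$$

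The sum runs over the rounds of the phase up to $t$, and $n$ counts those that were off target. We used that $\beta'(s)=0$ for $s\ge3/4$.

Suppose round $t$ is on target. If $\delta_t=\epsilon$, then $n<D/K$, by the adaptive rule or by the stopping rule. Otherwise $\delta_t^2=\epsilon^2/K$ and $n\le D$. In both cases,

$$\mathcal I\delta_t^2\le(2+\kappa^2)c_0^2=1/16 .$$

Moreover $\beta(s)=1$, so (iii) requires $\theta_\phi$ to lie in a fixed ball of radius $\delta_t$. This ball has volume at most $(2\pi\mathrm e\,\delta_t^2/d)^{d/2}$, and the conditional density is at most $(d\,\mathcal I/2\pi)^{d/2}$. So (iii) has probability at most $(\mathrm e/16)^{d/2}\le2^{-d}\le1/(16T)$.

*Regret.* By a union bound, with probability at least $3/4$ the event $\mathcal V$ holds and no round fails. On this event, (17) shows that each simulated round of epoch $a$ costs at least $\delta_t/8$, and each off-target round costs at least $r/4$.

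In the oblivious case, an early stop means regret at least $(D/K)\,r/4=K^{7/2}/4$. Without an early stop, the regret is at least $KD\epsilon/8=c_0K^{7/2}/8$.

In the adaptive case, a phase with at least $D/K$ off-target rounds costs at least $(D/K)\,r/4=K^{3/2}/4$. Any other phase has amplitude $\epsilon$ throughout and costs at least $D\epsilon/8=c_0K^{3/2}/8$. Summing over the $K$ phases finishes the proof. ∎

**Proof of Theorem 1.** Regret is nonnegative in every round. Summing Lemma 3 over the epochs, and using $\lfloor x\rfloor\ge x/2$ for $x\ge1$, gives

$$\mathbb E[\mathbf 1_{\mathcal V}\mathcal R_T]\ge c\,\Pi H^{7/12}\quad\text{or}\quad\mathbb E[\mathbf 1_{\mathcal V}\mathcal R_T]\ge c\,\Pi H^{5/8},$$

respectively. Hence some value of the hidden data in $\mathcal V$ gives (5) or (6).

It remains to meet the prescribed constants. Give agent 1 the example's decision set scaled by $\alpha_1=\min\{1,B/2\}$. Give it the map $\alpha_2\psi(x_1/\alpha_1)$, with the samples scaled in the same way, and the losses $\alpha_3f_{1,t}(x_1/\alpha_1,Ny/\alpha_2)$. Give every other agent the set $\{0\}$ and zero functions.

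Choose $\alpha_2$, and then $\alpha_3$, small enough in terms of $N,B,G,\sigma$. Assumptions 1 and 2 then hold, the path length does not increase, and the regret is multiplied by $\alpha_3$. Any algorithm for the network is a single-agent algorithm for the example, so the bounds carry over. ∎

### B. Proof of Theorem 2

We first reduce to the run in which every frame is active. There is nothing to do if $q=1$.

Otherwise the adversary is oblivious, and we couple the two runs through the same seeds. The estimate $\hat\nu^L_{k'}$ uses $\hat\Delta_{s,l}$ only if $s+2\le k'\le s+1+2^L$. It affects (11) only through a block of level $L$ or $L+1$ that contains $k'$ and has $\chi_{\mathcal B}=1$. In that case every such frame $s$ is active. By induction, the two runs have the same directions $h_k$ and the same base points. Lemmas 4–7 concern the run with all frames active.

Let $u_k=x^*_{(k-1)\tau+1}$ for $k\ge1$, and $u_k=u_1$ for $k\le0$. This sequence has path length at most $V$. Extend (12) to $k=M+1$, and define

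$$v_k=\hat x_k-u_k,\qquad E_k=\sum_{l=0}^J2^{-l}\|\hat x_k-\hat x_{k-2^l}\|^2,\qquad \mathcal E=\sum_{k=1}^{M+1}\mathbb EE_k,\qquad Y=1+\frac{\mathcal E}{\Pi}.$$

The regret of the base points is

$$\mathcal R^0=\mathbb E\sum_{k=1}^M\sum_{t\in I_k}\big(f_t(\hat x_k)-f_t(x_t^*)\big)\ge0 .$$

We may take the adversary to be deterministic, by conditioning on its randomness. Let $\mathcal F_k$ be generated by the round variables and sample seeds before frame $k$, together with the coins of blocks with $\max\mathcal B\le k-2$. Then $\hat x_k$, $u_k$ and all $\hat\nu_k^L$ are $\mathcal F_k$-measurable. Let $R$ be the diameter of $X$. Each $f_t$ is $C$-Lipschitz on $X$.

**Lemma 4.** On every sample path,

$$\sum_{k=1}^{M+1}\Big(2\eta\langle h_k,v_k\rangle+\frac{E_k}{16}\Big)\le C\Lambda\Pi+3\eta^2\sum_{k=1}^{M+1}\|h_k\|^2 .$$

*Proof.* Let $\bar x_k=\hat x_k+\sum_l2^{-l-2}(\hat x_{k-2^l}-\hat x_k)$. This is a convex combination with weight at least $1/2$ on $\hat x_k$. The variance identity for convex combinations gives

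$$\|\bar x_k-u_k\|^2\le\|v_k\|^2+\sum_l2^{-l-2}\big(\|\hat x_{k-2^l}-u_k\|^2-\|v_k\|^2\big)-\frac{E_k}8 .$$

By Cauchy–Schwarz, $\|\bar x_k-\hat x_k\|^2\le E_k/8$. So $2\eta|\langle h_k,\bar x_k-\hat x_k\rangle|\le2\eta^2\|h_k\|^2+E_k/16$. Nonexpansiveness of the projection now yields

$$2\eta\langle h_k,v_k\rangle+\frac{E_k}{16}\le\|v_k\|^2-\|\hat x_{k+1}-u_k\|^2+\sum_l2^{-l-2}\big(\|\hat x_{k-2^l}-u_k\|^2-\|v_k\|^2\big)+3\eta^2\|h_k\|^2 .$$

Sum over $k$. The first difference on the right sums to at most $R^2+2RV$. For a lag $j$, we have $\|\hat x_{k-j}-u_k\|^2\le\|v_{k-j}\|^2+2R\|u_k-u_{k-j}\|$, and therefore

$$\sum_k\big(\|\hat x_{k-j}-u_k\|^2-\|v_k\|^2\big)\le j(R^2+2RV).$$

Each of the $\Lambda$ levels thus contributes at most $(R^2+2RV)/4$. ∎

**Lemma 5.** Let $\rho_k^L=\|\hat\nu_k^L-\nu(\hat x_k)\|$. For $0\le L\le J$,

$$\sum_{k=1}^M\mathbb E(\rho_k^L)^2\le C\Lambda^2\,2^{-L}\,TY .$$

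*Proof.* Given $\mathcal F_s$, the vector $\hat\psi_s$ has mean $\nu(\hat x_s)$ and second moment at most $C$. Integration over $\lambda_t$ shows that $\hat\Delta_{s,l}$ has conditional mean $\nu(\hat x_s)-\nu(\hat x_{s-2^l})$. Its conditional second moment is at most $C(\Lambda/p)\|\hat x_s-\hat x_{s-2^l}\|^2$.

Compare (9) with (2) for the sequence $\nu(\hat x_s)$. The error is a sum of at most $\Lambda$ terms, each a sum of martingale differences. Hence

$$\mathbb E\|\hat\nu_{k+2}^L-\nu(\hat x_k)\|^2\le C\Lambda\Big(2^{-L'}+\frac\Lambda p\sum_{l<L'}4^{-l}\sum_{s=k-2^l+1}^k\mathbb E\|\hat x_s-\hat x_{s-2^l}\|^2\Big).$$

Sum over $k$. We have $L'=L$ unless $k<2^L$, in which case $2^{-L'}\le2/k$. So the first term in the bracket sums to at most $M2^{-L}+C\Lambda$. At level $l$, each $s$ occurs for at most $2^l$ values of $k$. So the second term sums to at most $\Lambda\mathcal E/p$.

Also, $\|\nu(\hat x_{k+2})-\nu(\hat x_k)\|^2\le C(E_{k+1}+E_{k+2})$, and $\rho_1^L,\rho_2^L\le G$. The claim follows from $T2^{-L}\ge1$ and $1/p=2T/(D\Pi)\le2^{1-L}T/\Pi$. ∎

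**Lemma 6.** For a block $\mathcal B$ with last element $k$, let $O_{\mathcal B}=\max_{s\in\mathcal B}\|v_{k+1}-v_s\|$. The sum over the blocks of any one level satisfies $\sum_{\mathcal B}\mathbb EO_{\mathcal B}^2\le C\Lambda\Pi Y$.

*Proof.* Let the level be $L$, and let $m_s$ be the mean of $\hat x_{s-2^L+1},\dots,\hat x_s$. By (2) and Cauchy–Schwarz,

$$\|\hat x_s-m_s\|^2\le\Lambda\sum_{j=s-2^L+1}^sE_j,$$

where $E_j=0$ for $j\le1$. For $s\in\mathcal B$,

$$\|m_{k+1}-m_s\|^2=\Big\|2^{-L}\sum_{j=s+1}^{k+1}(\hat x_j-\hat x_{j-2^L})\Big\|^2\le\sum_{j=s+1}^{k+1}E_j .$$

Hence $\|\hat x_{k+1}-\hat x_s\|^2\le C\Lambda\sum_{j=k+2-2^{L+1}}^{k+1}E_j$. Each index $j$ occurs here for at most two blocks.

For the comparators, $\|u_{k+1}-u_s\|^2\le R\sum_{j\in\mathcal B}\|u_{j+1}-u_j\|$. Summing over the blocks gives $C\Lambda\mathcal E+CV\le C\Lambda\Pi Y$. ∎

**Lemma 7.** The directions satisfy

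$$\sum_{k=1}^{M+1}\mathbb E\|h_k\|^2\le\frac{C\Lambda^4TY}{q},\qquad \sum_{k=1}^{M+1}\mathbb E\langle h_k,v_k\rangle\ge\frac{\mathcal R^0}\tau-\frac{C\Lambda^3TY}{\sqrt D}.$$

*Proof.* *Moments of the gradient estimates.* Put $\bar g_k=\frac1\tau\sum_{t\in I_k}\mathbb E[\nabla f_t(\hat x_k)\mid\mathcal F_k]$. The losses of round $t$ are fixed before $(\pi_t,\ell_t)$ is used. The query $\hat\nu_k^L$ is fixed before the frame starts, and the seeds of the Jacobian and gradient samples are independent. So, given the past, round $t$ contributes to (10) in expectation $1/\tau$ times

$$\nabla_1f_{i,t}(\hat x_{i,k},\hat\nu_k^L)+\nabla\psi_i(\hat x_{i,k})\,\frac1N\sum_j\nabla_2f_{j,t}(\hat x_{j,k},\hat\nu_k^L).$$

This expression is bounded and Lipschitz in $\hat\nu_k^L$. It equals the $i$-th component of $\nabla f_t(\hat x_k)$ when $\hat\nu_k^L=\nu(\hat x_k)$. Therefore

$$\big\|\mathbb E[g_k^L\mid\mathcal F_k]-\bar g_k\big\|\le C\min\{1,\rho_k^L\},\qquad\mathbb E\|g_k^L\|^2\le C\Lambda .\tag{19}$$

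Write $g_k^L-g_k^{L-1}=\mu_k^L+\xi_k^L$, where $\mu_k^L$ is the conditional mean given $\mathcal F_k$. Then $\|\mu_k^0\|\le C$, and $\|\mu_k^L\|\le C(\rho_k^L+\rho_k^{L-1})$ for $L\ge1$. For a block of level $L$, set

$$U_{\mathcal B}=\Big\|\sum_{s\in\mathcal B}\xi_s^L\Big\|+\sum_{s\in\mathcal B}\|\mu_s^L\|\ \ge\ \|S_{\mathcal B}\| .$$

Orthogonality of martingale differences, (19) and Lemma 5 give, for the blocks of any one level,

$$\sum_{\mathcal B}\mathbb EU_{\mathcal B}^2\le2\sum_s\mathbb E\|\xi_s^L\|^2+2^{L+1}\sum_s\mathbb E\|\mu_s^L\|^2\le C\Lambda^2TY .\tag{20}$$

*The first claim.* If $\max\mathcal B=k$, then $\chi_{\mathcal B}$ is independent of $\mathcal F_{k+1}$, whereas $S_{\mathcal B}$ and $v_{k+1}$ are $\mathcal F_{k+1}$-measurable. Each $h_{k+1}$ has at most $\Lambda$ terms. So

$$\mathbb E\|h_{k+1}\|^2\le\frac\Lambda q\sum_{\max\mathcal B=k}\mathbb EU_{\mathcal B}^2 .$$

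Summing over $k$ and applying (20) at each level proves the first claim.

*The second claim.* The same independence gives

$$\sum_k\mathbb E\langle h_k,v_k\rangle=\sum_{\mathcal B}\mathbb E\langle S_{\mathcal B},v_{\max\mathcal B+1}\rangle,$$

where the sum runs over the blocks of all levels. Consider a block $\{s_0,\dots,k\}$ of level $L$. Since $\mathbb E\langle\xi_s^L,v_{s_0}\rangle=0$ for $s\ge s_0$,

$$\mathbb E\langle S_{\mathcal B},v_{k+1}\rangle-\sum_{s\in\mathcal B}\mathbb E\langle\mu_s^L,v_s\rangle=\mathbb E\Big\langle\sum_{s\in\mathcal B}\xi_s^L,\,v_{k+1}-v_{s_0}\Big\rangle+\sum_{s\in\mathcal B}\mathbb E\langle\mu_s^L,v_{k+1}-v_s\rangle\ge-\mathbb E[U_{\mathcal B}O_{\mathcal B}].$$

By Cauchy–Schwarz, (20) and Lemma 6, these errors total at most $C\Lambda^{5/2}\sqrt{T\Pi}\,Y$ over all levels. Moreover $\sqrt{T\Pi}\le T/\sqrt D$, because $D\le H$.

Next, $\sum_L\mu_s^L=\mathbb E[g_s^J\mid\mathcal F_s]$. By (19) and Lemma 5, replacing this vector by $\bar g_s$ costs at most $C\sum_s\mathbb E\rho_s^J\le C\Lambda TY/\sqrt D$.

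Finally, by convexity and the Lipschitz continuity of $f_t$,

$$\tau\sum_s\mathbb E\langle\bar g_s,v_s\rangle\ge\mathbb E\sum_s\sum_{t\in I_s}\big(f_t(\hat x_s)-f_t(u_s)\big)\ge\mathcal R^0-CV .$$

Since $V\le T/D$, the second claim follows. ∎

**Proof of Theorem 2.** Lemmas 4 and 7 give, for a constant $C_1$ that does not depend on $\eta$,

$$\frac{2\eta}\tau\mathcal R^0+\frac{\mathcal E}{16}\le C_1\Big(\Lambda\Pi+\frac{\eta\Lambda^3TY}{\sqrt D}+\frac{\eta^2\Lambda^4TY}{q}\Big).$$

Insert $\eta=c_1\Pi\sqrt D/(\Lambda^3T)$ and use $\Pi D/T=2p\le2q$. The last two terms in the bracket then total at most

$$(c_1+2c_1^2)\,\Pi Y=(c_1+2c_1^2)(\Pi+\mathcal E).$$

Choose $c_1$ so that $C_1(c_1+2c_1^2)\le1/32$. The quantity $\mathcal E$ is finite because $X$ is bounded, so it can be absorbed on the left. Since $\mathcal R^0\ge0$, we obtain

$$\mathcal E\le C\Lambda\Pi,\qquad\mathcal R^0\le C\Lambda^4\,T/\sqrt D .\tag{21}$$

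It remains to pay for the probes in the actual run. For $t\in I_k$,

$$\|x_t-\hat x_k\|\le\pi_t\,\mathbf 1\{k\text{ is active}\}\sqrt{DE_k}.$$

An interval of $2^L$ frames meets at most two blocks of level $L$. So frame $k$ is active with probability at most $2\Lambda q$. Its status depends only on coins of blocks with $\max\mathcal B\ge k+2$, and these coins are independent of $E_k$ and $\pi_t$. The coin $\pi_t$ is also independent of $E_k$. By Cauchy–Schwarz and (21),

$$\mathbb E\,\mathcal R_T-\mathcal R^0\le C\Lambda pq\sqrt{DM\mathcal E}\le C\Lambda^{3/2}pq\sqrt{DT\Pi}\le C\Lambda^{3/2}\,Tq\,p^{3/2}.$$

Together with (21), this proves (13). ∎
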